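# The exact detection boundary for half-space depth discrepancy from an elliptical distribution when $1\ll d\ll n$

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how large the discrepancy between two half-space depth functions must be before a goodness-of-fit test can detect it. The null is any fully specified elliptical distribution with a density on $\mathbb R^d$, the alternative is an arbitrary distribution, and $d\to\infty$ with $d/n\to0$. In the supremum norm, the detection boundary is $\rho_*\sqrt{d/n}$. The constant $\rho_*$ is the value of an explicit convex program, is the same for all these nulls, and lies between $0.867$ and $0.885$. Below the boundary, no test is asymptotically better than guessing in the worst case. Above it, both error probabilities can be made exponentially small in $d$. The half-space Kolmogorov distance has the same boundary. For a normal null, the depth-based Kolmogorov–Smirnov test with exponentially small size does not attain it, since it needs a constant of at least $1.09$.

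## 1. Introduction

A multivariate sample can be compared with a model by comparing their half-space depth functions (Tukey, 1975). This comparison is affine invariant and needs no moments. Guha Niyogi and Dhar (2023) call the difference of the two functions the data-depth discrepancy (DDD), and they propose plots and tests based on it for data of any dimension.

To fix notation, let $\mathcal X=\{X_1,\dots,X_n\}$ be i.i.d. from $F$ on $\mathbb R^d$, and consider $H_0:F=F_0$. Their Kolmogorov–Smirnov (KS) statistic is
$$T^{\rm KS}=\sqrt n\,\sup_x|D_{\mathcal X}(x)-D_{F_0}(x)|.$$
Their Theorem 5 asserts, for fixed $d$, that the power tends to one whenever $\sqrt n\,\|D_F-D_{F_0}\|_\infty\to\infty$. Two questions remain when $d$ is large. How large must the discrepancy be for any test to detect it? Is the empirical discrepancy the best statistic for this purpose?

For fixed $d$, the empirical depth process was studied by Massé (2004), and the half-space empirical process by Beran and Millar (1986). For growing $d$, Vapnik–Chervonenkis (VC) theory shows that a sufficiently large multiple of $\sqrt{d/n}$ is detectable. Diaconis and Freedman (1984), Bickel, Kur and Nadler (2018) and Montanari and Zhou (2024) study how non-normal a projection of a normal sample can look. Abbara et al. (2020) and OpenAI (2026) treat related quantities for the perceptron. These results do not identify the smallest separation at which every alternative can be detected.

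Exact minimax testing constants are known for smoothness classes in Gaussian models (Lepski and Tsybakov, 2000; Ingster and Suslina, 2003). The work closest to ours concerns a rank-one tensor in Gaussian noise (Chen, 2019; Perry, Wein and Bandeira, 2020; Jagannath, Lopatto and Miolane, 2020). We take from it the idea that detection becomes possible where an associated spin glass leaves its high-temperature phase. There the form of the signal and the law of the noise are given. Here $F$ is arbitrary, so neither is known, and the least favourable signal has to be found.

The contributions, all for $d\to\infty$ and $d/n\to0$, are as follows. First, we identify a constant $\rho_*$ such that discrepancies $\rho\sqrt{d/n}$ with $\rho<\rho_*$ cannot be detected uniformly, for any elliptical null with a density. Second, for each $\rho>\rho_*$ we construct a test that detects every alternative at that distance. Third, we locate $\rho_*$ in $(0.867,0.885)$. Fourth, for a normal null and exponentially small size, we show that the test based on $T^{\rm KS}$ misses the boundary. To our knowledge, no exact boundary was previously known for either the depth distance or the half-space distance.

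Section 2 collects notation and two published results. Section 3 states the problem and describes the test. Section 4 contains the theorems, and Section 5 concludes. All proofs are in the supplementary material after the references.

## 2. Some preliminaries

Let $\mathcal H$ be the class of closed half-spaces and $\mathcal S^{d-1}$ the unit sphere, with uniform probability measure $dv$. The half-space depth is
$$D_F(x)=\inf\{F(H):H\in\mathcal H,\ x\in H\}.$$
We write $\widehat F_n$ for the empirical distribution and $D_{\mathcal X}$ for its depth. Throughout,
$$\eta=\sqrt{d/n},\qquad \omega(t)=\sqrt{t\log(e/t)},\qquad \Psi(q)=-\log(1-q)-q=\sum_{p\ge2}\frac{q^p}{p},$$
with $\omega(0)=0$.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. The operator $U_q\psi(z)=\mathbb E\,\psi(qz+\sqrt{1-q^2}Z)$ satisfies $U_qh_p=q^ph_p$. The Hermite coefficients of a half-line are
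$$b_p(s)=\mathbb E\,[h_p(Z)\mathbf 1\{Z\ge s\}]=\varphi(s)h_{p-1}(s)/\sqrt p,\qquad p\ge1.$$
Put $a_p=|b_p(0)|$. Then $\sum_{p\ge1}a_p^2q^p=(2\pi)^{-1}\arcsin q$, so $a_p=0$ for even $p$.

**Proposition 1** (Haussler, 1995; Giné and Koltchinskii, 2006). *Let $\mathcal C$ be a suitably measurable class of sets of VC dimension at most $V$, and let $t\in(0,1]$. There is an absolute constant $C$ such that $\mathcal C$ has a $t$-net of size at most $(C/t)^{CV}$ for the distance $F(A\triangle B)$, and*
$$\mathbb E\sup_{A\in\mathcal C,\,F(A)\le t}|\widehat F_n(A)-F(A)|\le C\Big\{\omega(t)\sqrt{V/n}+\frac Vn\log\frac et\Big\}.$$

A *mixture* is a series $\Lambda(q)=\sum_{p\ge1}\lambda_p^2q^p$ with $\Lambda(1)<\infty$. Let $G_\Lambda$ be the centered Gaussian field on $\mathcal S^{d-1}$ with covariance $d\,\Lambda(v^{\rm T}v')$.

**Proposition 2** (Talagrand, 2006; Chen, 2013). *As $d\to\infty$,*
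$$\frac1d\,\mathbb E\log\int e^{G_\Lambda(v)}dv\ \to\ \mathcal P(\Lambda):=\inf_\chi\frac12\int_0^1\Big\{\Lambda'(q)\chi(q)+\frac1{\hat\chi(q)}-\frac1{1-q}\Big\}dq.$$
*The infimum is over distribution functions $\chi$ on $[0,1]$ that equal one near $1$, and $\hat\chi(q)=\int_q^1\chi$.*

For polynomial mixtures this is formula (7) of Chen and Sen (2017), the linear term acting as an external field. Both sides are 1-Lipschitz in $\Lambda$ for the supremum norm on $[-1,1]$, so the formula extends to every mixture.

## 3. Data-depth discrepancy and an associated test

### 3.1 The detection problem

Define
$$\Delta_D(F)=\sup_x|D_F(x)-D_{F_0}(x)|,\qquad \Delta_{\mathcal H}(F)=\sup_{H\in\mathcal H}|F(H)-F_0(H)|.$$
The definition of depth gives $\Delta_D\le\Delta_{\mathcal H}$. For either distance $\Delta$, the minimax risk is
$$\mathcal R_n(\rho;\Delta)=\inf_\phi\Big\{\mathbb E_{F_0}\phi+\sup_{F:\,\Delta(F)\ge\rho\eta}\mathbb E_F(1-\phi)\Big\}.$$
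Here $\phi$ ranges over all tests, and $F$ over all probability measures on $\mathbb R^d$ at the stated distance.

**Problem 1.** For which $\rho$ does $\mathcal R_n(\rho;\Delta_D)$ tend to zero?

The answer is given by the convex program
$$\rho_*=\sup_{\lambda\in\mathcal K}\sum_{p\ge1}a_p\lambda_p,\qquad \mathcal K=\Big\{\lambda:\ \sum_{p\ge1}\lambda_p^2q^p\le\Psi(q)\ \text{ for all }q\in[0,1)\Big\}.\tag{3.1}$$
Informally, $\eta\lambda_p$ is the $p$th Hermite coefficient of a projection of $F$ in an unknown direction. The constraint keeps that direction hidden. The objective is the mass moved across the central hyperplane, in units of $\eta$. Letting $q\downarrow0$ shows that $\lambda_1=0$ on $\mathcal K$.

### 3.2 The test

All these quantities are affine invariant, so we take $F_0$ to be spherically symmetric about the origin, with a density. Put $\tilde x=\sqrt d\,x/\|x\|$, sending the origin to any fixed point of norm $\sqrt d$. Divide $\mathbb R^d$ into concentric shells $R_1,\dots,R_J$ of $F_0$-probability $1/J$, and let $j(x)$ be the index of the shell containing $x$.

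Let $\mathcal G$ be the class of sets
$$\{x:u^{\rm T}\tilde x\ge s_{j(x)}\},\qquad u\in\mathcal S^{d-1},\quad s_1,\dots,s_J\in[-\infty,\infty].$$
Let $\mathcal C$ consist of all Boolean combinations of two members of $\mathcal H\cup\mathcal G$.

A *score* is a tuple $g=(g_1,\dots,g_J)$ of Lipschitz functions on $\mathbb R$ with compactly supported derivatives. Its mixture is
$$\Lambda_g(q)=\frac1J\sum_{j=1}^J\sum_{p\ge1}\{\mathbb E\,g_j(Z)h_p(Z)\}^2q^p.$$
With $c_j=\mathbb E_{F_0}\,g_j(v^{\rm T}\tilde X)$, which does not depend on $v$, define
$$f_v(x)=g_{j(x)}(v^{\rm T}\tilde x)-c_{j(x)},\qquad Q_g=\frac1d\log\int\exp\Big\{\eta\sum_{i=1}^nf_v(X_i)\Big\}dv.\tag{3.2}$$

The test uses constants $J,K,\epsilon$ and a finite list $\mathcal L$ of pairs $(g,\delta)$, where $g$ is a score and $\delta>0$.

**Step 1.** Reject if $|\widehat F_n(R_j)-1/J|>\epsilon\eta$ for some $j$.

**Step 2.** Reject if $|\widehat F_n(A)-F_0(A)|>\eta\{K\omega(F_0(A))+\epsilon\}$ for some $A\in\mathcal C$.

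**Step 3.** Reject if $Q_g>\Lambda_g(1)/2-3\delta$ for some $(g,\delta)\in\mathcal L$. Otherwise accept.

The first two steps reduce the unrestricted alternative to a compact family of one-dimensional profiles. The third detects each profile that lies beyond the boundary.

## 4. Main results

### 4.1 The detection boundary

We use the following conditions.

**(C1)** $d=d_n\to\infty$ and $d/n\to0$.

**(C2)** For each $n$, $F_0$ is a specified elliptical distribution on $\mathbb R^d$ with a density.

*Remark 1.* The radial law may vary arbitrarily with $n$, and no moments are required. Normal, $t$, Cauchy and spherical Laplace nulls are all covered.

**Theorem 1.** *Under (C1) and (C2), if $0<\rho<\rho_*$, then $\mathcal R_n(\rho;\Delta_D)\to1$.*

**Theorem 2.** *Assume (C1) and (C2), and let $\rho>\rho_*$. There are $J,K,\epsilon,\mathcal L$ and $c>0$, not depending on $n$, such that the test $\phi$ of Section 3.2 satisfies*
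$$\mathbb E_{F_0}\phi+\sup_{F:\,\Delta_{\mathcal H}(F)\ge\rho\eta}\mathbb E_F(1-\phi)\le e^{-cd}$$
*for all large $n$.*

Since $\Delta_D\le\Delta_{\mathcal H}$, the two theorems give, for both distances,
$$\lim_{n\to\infty}\mathcal R_n(\rho;\Delta)=\begin{cases}1,&\rho<\rho_*,\\0,&\rho>\rho_*.\end{cases}$$

**Theorem 3.** $0.867<\rho_*<0.885$.

*Remark 2.* Thus, in large dimension, detecting every depth discrepancy of a small size $\Delta$ takes $(\rho_*^2+o(1))\,d/\Delta^2$ observations, where $0.75<\rho_*^2<0.79$. In particular, $\sqrt n\,\Delta_D\to\infty$ is no longer sufficient for any test.

*Remark 3.* The alternatives used for Theorem 1 have the same radial law as $F_0$ and density ratio $1+O(\eta)$. They are hidden-direction distributions of the type used by Diakonikolas, Kane and Stewart (2017). Theorem 2 shows that atoms, singular parts, altered tails and further hidden directions cannot raise the boundary.

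### 4.2 Comparison with the depth-based KS test

By Proposition 1, the test based on $T^{\rm KS}$ succeeds when $\rho$ is large enough, so its rate is optimal. To compare constants, let
$$\kappa=\frac1{\sqrt{2\pi}}\Big\{1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big\}=1.0906\ldots$$

**Theorem 4.** *Assume (C1), let $F_0=N(0,I_d)$, and let $0<\rho<\kappa$. Suppose that the critical values $t_n$ satisfy $\mathbb P_{F_0}\{T^{\rm KS}>t_n\}\le e^{-cd}$ for some $c>0$. Then there are alternatives $F=F^{(n)}$ with $\Delta_D(F)\ge\rho\eta$ and $\mathbb P_F\{T^{\rm KS}>t_n\}\to0$.*

*Remark 4.* To obtain exponentially small errors as in Theorem 2, the KS test therefore needs at least $(\kappa/\rho_*)^2>1.5$ times as many observations. Theorem 4 makes no assertion about KS tests of fixed size.

## 5. Conclusion

For a specified elliptical null with a density and $1\ll d\ll n$, testing in the depth distance has a sharp threshold. It equals the threshold for the half-space distance and does not depend on the tails of the null. The test that attains it is a theoretical benchmark: its scores come from a compactness argument, and we do not claim that it can be computed efficiently. We have not treated $\rho=\rho_*$, dimension proportional to $n$, estimated parameters, or the two-sample problem.

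## References

Abbara, A., Aubin, B., Krzakala, F. and Zdeborová, L. (2020). Rademacher complexity and spin glasses: A link between the replica and statistical theories of learning. arXiv:1912.02729.

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proc. 49th FOCS*.

Beran, R. and Millar, P. W. (1986). Confidence sets for a multivariate distribution. *Ann. Statist.* 14, 431–443.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115, 9151–9156.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2061–2076.

Chen, W.-K. (2013). The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.* 18, no. 94.

Chen, W.-K. (2019). Phase transition in the spiked random tensor with Rademacher prior. *Ann. Statist.* 47, 2734–2756.

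Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 129–173.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th FOCS*.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34, 1143–1216.

Guha Niyogi, P. and Dhar, S. S. (2023). Inspecting discrepancy between multivariate distributions using half-space depth-based information criteria. arXiv:2301.01345. Later version: arXiv:2612.02978.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232.

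Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jagannath, A., Lopatto, P. and Miolane, L. (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30, 1910–1933.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117, 17–48.

Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* 10, 397–419.

Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

OpenAI (2026). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proc. 32nd COLT*.

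Talagrand, M. (2006). Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134, 339–382.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress Math., Vancouver*, vol. 2, 523–531.

# Supplementary Materials

## S1. Auxiliary lemmas

The first lemma is the high-temperature criterion of Talagrand (2006). We include its short derivation.

**Lemma 1.** *If $\Lambda\le\Psi$ on $[0,1)$, then $\mathcal P(\Lambda)=\Lambda(1)/2$. Otherwise $\mathcal P(\Lambda)<\Lambda(1)/2$.*

*Proof.* Put $y=1-\chi$. By convexity,
$$\frac1{\hat\chi(q)}-\frac1{1-q}\ge\frac1{(1-q)^2}\int_q^1y.$$
Since $\Psi''(q)=(1-q)^{-2}$ and $\Psi'(0)=0$, the integral in Proposition 2 is at least
$$\Lambda(1)+\int_0^1(\Psi'-\Lambda')\,y\,dq=\Lambda(1)+\int(\Psi-\Lambda)\,d\chi .$$
The choice $\chi\equiv1$ gives exactly $\Lambda(1)$, which proves the first assertion. For $y=t\mathbf 1_{[0,q)}$ the integral equals $\Lambda(1)+t\{\Psi(q)-\Lambda(q)\}+O(t^2)$, which proves the second. ∎

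The next lemma uses Lindeberg's method in the form of Chatterjee (2006).

**Lemma 2.** *Let $\pi$ be a probability measure on a finite set or on $\mathcal S^{d-1}$. Let $f_v(x)$ be jointly measurable with $|f_v|\le B$, and let $\eta\le1$. Put*
$$Q=\frac1d\log\int e^{\eta\sum_if_v(X_i)}d\pi(v),\qquad m(v)=\eta^{-1}\mathbb E_Ff_v(X_1).$$

*(a) $\mathbb P_F\{|Q-\mathbb E_FQ|\ge t\}\le2e^{-t^2d/(2B^2)}$.*

*(b) Let $G$ be a centered Gaussian field with covariance $d\,\Gamma$, where $|{\rm cov}_F(f_v,f_{v'})-\Gamma(v,v')|\le\theta$ for all $v,v'$. Then, with $C_B$ depending only on $B$,*
$$\Big|\mathbb E_FQ-\frac1d\,\mathbb E\log\int e^{G(v)+d\,m(v)}d\pi(v)\Big|\le C_B\eta+\theta.$$

*Proof.* Changing one observation changes $Q$ by at most $2B\eta/d$. So (a) is the bounded differences inequality.

For (b), the mean of the exponent is $n\eta^2m(v)=d\,m(v)$. Replace the centered fields $v\mapsto f_v(X_i)-\mathbb E_Ff_v$, one at a time, by independent Gaussian fields with the same covariance. Let $\xi$ be either version of the field being replaced, and let $\langle\cdot\rangle$ be the Gibbs average formed from all the other terms.

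The first two derivatives of $t\mapsto\log\langle e^{t\xi}\rangle$ at zero have the same expectations for both versions. By Jensen's inequality, the third derivative is at most
$$8\langle|\xi|^3e^{t\xi}\rangle\langle e^{-t\xi}\rangle$$
in absolute value. Since $\xi$ is independent of $\langle\cdot\rangle$, Cauchy–Schwarz bounds the expectation of this quantity by $C_B$ for $0\le t\le1$. The total error is at most $C_Bn\eta^3/d=C_B\eta$.

The resulting Gaussian field has covariance within $d\theta$ of that of $G$. Gaussian interpolation gives the remaining error $\theta$. ∎

The next lemma shows that cuts through the center are the hardest ones. This is why the constant does not depend on the radial law.

**Lemma 3.** *Let $s_1,\dots,s_J\in[-\infty,\infty]$ and $\beta_p^2=J^{-1}\sum_jb_p(s_j)^2$. Then $\sum_{p\ge1}|\beta_p\lambda_p|\le\rho_*$ for every $\lambda\in\mathcal K$.*

*Proof.* Put $b_0=1-\Phi$ and
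$$\tau_k=\sum_{p>k}b_p^2=b_0-\sum_{p=0}^kb_p^2,\qquad S_k=\sum_{p=0}^kb_ph_p .$$
From $b_p'=-\varphi h_p$ we get $\tau_k'=\varphi(2S_k-1)$. From $h_p'=\sqrt p\,h_{p-1}$ we get $(b_ph_p)'=\varphi(h_{p-1}^2-h_p^2)$ for $p\ge1$, and hence $S_k'=-\varphi h_k^2$. Also $S_k(0)=1/2$, because $h_{p-1}(0)h_p(0)=0$. Therefore
$$\tau_k'(s)=-2\varphi(s)\int_0^s\varphi h_k^2 .$$
Every $\tau_k$ is thus maximal at zero, and so
$$\sum_{p>k}\beta_p^2\le\sum_{p>k}a_p^2\qquad(k\ge0).\tag{S.1}$$

Let $w_{pr}$ be the length of the intersection of the intervals
$$\Big(\sum_{i>p}\beta_i^2,\ \sum_{i\ge p}\beta_i^2\Big]\quad\text{and}\quad\Big(\sum_{i>r}a_i^2,\ \sum_{i\ge r}a_i^2\Big].$$
By (S.1), $\sum_rw_{pr}=\beta_p^2$, $\sum_pw_{pr}\le a_r^2$, and $w_{pr}=0$ for $r<p$.

Define $\mu_r\ge0$ by $\mu_r^2=\sum_pw_{pr}\lambda_p^2/\beta_p^2$, omitting terms with $\beta_p=0$. Then $\sum\mu_r^2q^r\le\sum\lambda_p^2q^p$ on $[0,1)$, so $\mu\in\mathcal K$. By Cauchy–Schwarz,
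$$\sum_p|\beta_p\lambda_p|=\sum_r\sum_pw_{pr}|\lambda_p/\beta_p|\le\sum_ra_r\mu_r\le\rho_*.\qquad∎$$

We now choose the scores. Fix $J$, $K$ and $\rho'>\rho_*$. Let $\mathcal A$ be the set of tuples $A=(A_1,\dots,A_J)$ of functions on $[-\infty,\infty]$ that vanish at $\pm\infty$ and satisfy
$$|A_j(s)-A_j(t)|\le JK\,\omega(|\Phi(s)-\Phi(t)|),\qquad \sup_{s_1,\dots,s_J}\Big|\frac1J\sum_jA_j(s_j)\Big|\ge\rho'.\tag{S.2}$$
By the Arzelà–Ascoli theorem, $\mathcal A$ is compact in the supremum norm. For a tuple $\psi$ of functions, write
$$\ell_A(\psi)=\frac1J\sum_j\int A_j\,d\psi_j .$$

**Lemma 4.** *There is a finite list $\mathcal L$ of pairs $(g,\delta)$, with $g$ a score and $\delta>0$, such that:*

*(a) every pair satisfies $\mathcal P(\Lambda_g)\le\Lambda_g(1)/2-4\delta$;*

*(b) for every $A\in\mathcal A$, some pair satisfies $\ell_A(U_qg)\ge\Lambda_g(q)-\delta$ for all $q\in[-1,1]$.*

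*Proof.* Fix $A\in\mathcal A$. By (S.2), $|A_j(z)|\le C(1+|z|)e^{-z^2/4}$, so $A_j/\varphi\in L^{k'}(\varphi)$ for every $k'<2$. Hölder's inequality gives
$$\Big|\int A_j(z)\psi(z)\,dz\Big|\le C_k\|\psi\|_{L^k(\varphi)}\qquad\text{for every }k>2.\tag{S.3}$$
Define
$$\lambda_{jp}=\int A_jh_p',\qquad \bar\lambda_p^2=\frac1J\sum_j\lambda_{jp}^2 .$$
We claim that $\bar\lambda\notin\mathcal K$.

For $0<r<1$ and finite $s$, the derivative of $U_r\mathbf 1_{[s,\infty)}$ is the $N(s/r,(1-r^2)/r^2)$ density. Its Hermite expansion is $\sum_pr^pb_p(s)h_p'$. By the hypercontractive bound $\|h_p\|_{L^k(\varphi)}\le(k-1)^{p/2}$, this series converges in $L^k(\varphi)$ for some $k>2$. Hence (S.3) and the continuity of $A_j$ give
$$\lim_{r\uparrow1}\sum_pr^pb_p(s)\lambda_{jp}=A_j(s).$$
This also holds trivially for $s=\pm\infty$. If $\bar\lambda$ were in $\mathcal K$, Cauchy–Schwarz in $j$ and Lemma 3 would give $|J^{-1}\sum_jA_j(s_j)|\le\rho_*$ for all $s_1,\dots,s_J$. This contradicts (S.2) and proves the claim.

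Consequently, some partial sum $\Lambda_P(q)=\sum_{p\le P}\bar\lambda_p^2q^p$ exceeds $\Psi$ at a point of $[0,1)$. By Lemma 1,
$$\mathcal P(\Lambda_P)=\Lambda_P(1)/2-5\delta\qquad\text{for some }\delta>0.$$
The polynomials $g_j^0=\sum_{p\le P}\lambda_{jp}h_p$ satisfy $\ell_A(U_qg^0)=\Lambda_P(q)$ for all $q\in[-1,1]$.

Let $g_j$ equal $g_j^0$ on $[-M,M]$, extended continuously by constants. As $M\to\infty$, we have $g_j\to g_j^0$ in $L^2(\varphi)$, so $\Lambda_g\to\Lambda_P$ uniformly. Also $g_j'\to(g_j^0)'$ in $L^4(\varphi)$. Since $(U_q\psi)'=qU_q\psi'$ and $U_q$ is a contraction on $L^4(\varphi)$, (S.3) gives $\ell_A(U_qg)\to\Lambda_P(q)$ uniformly in $q$. For large $M$, therefore, (a) holds, and (b) holds at $A$ with $\delta/2$ in place of $\delta$.

The total variation of $U_qg_j$ is at most that of $g_j$. So the same pair satisfies (b) on a neighbourhood of $A$. Finitely many such neighbourhoods cover $\mathcal A$. ∎

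## S2. Technical details

### Proof of Theorem 1

*Construction of the alternatives.* Choose a finitely supported $\lambda\in\mathcal K$, nonnegative and carried by odd $p\ge3$, and $\theta<1$ such that $\theta\sum a_p\lambda_p>\rho$. Put
$$g^0=-\theta\sum_p{\rm sign}(b_p(0))\,\lambda_ph_p .$$
Approximate $g^0$ in $L^2(\varphi)$ by a bounded, odd, Lipschitz function $g$ orthogonal to $h_1$. To obtain one, truncate $g^0$ and subtract a small multiple of $\tanh$.

Let $\Lambda(q)=\mathbb E\,[g(Z)\,U_qg(Z)]$. This mixture has only odd terms, of degree at least three. Since $q^3\le3\Psi(q)$,
$$\sqrt{\Lambda(q)}\le\big(\theta+\sqrt3\,\|g-g^0\|_{L^2(\varphi)}\big)\sqrt{\Psi(q)}\qquad(0\le q<1).$$
We can therefore fix $g$ and $t>0$ such that
$$(1+t)\Lambda\le\Psi\ \text{ on }[0,1),\qquad \mathbb E\,[g(Z)\mathbf 1\{Z\ge0\}]<-\rho.\tag{S.4}$$

For $u\in\mathcal S^{d-1}$ and large $n$, let $Y$ have density $1+\eta g(u^{\rm T}y)$ with respect to $N(0,I_d)$. Let $F_u$ be the law of $RY/\|Y\|$, where $R$ is independent of $Y$ and has the radial law of $F_0$. Then
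$$D_{F_u}(0)\le F_u\{x:u^{\rm T}x\ge0\}<\tfrac12-\rho\eta,$$
whereas $D_{F_0}(0)=1/2$. Thus $\Delta_D(F_u)\ge\rho\eta$.

The same randomized map sends $N(0,I_d)$ to $F_0$, so we may work with the $Y_i$. Let $\mathbb P_0$ be their null law, and let $\mathbb P_1$ be the joint law of a uniform $u$ and the corresponding sample. The likelihood ratio of $k$ observations is
$$L_k=\int\prod_{i\le k}\{1+\eta g(v^{\rm T}Y_i)\}\,dv.$$
The total variation distance for $n$ observations is $\mathbb E_1(1-1/L_n)_+$. It therefore suffices to prove that $L_n\to1$ in $\mathbb P_1$-probability.

*Rare events remain rare.* This step is a form of the planting argument of Achlioptas and Coja-Oghlan (2008). Put $N=n+\lfloor tn\rfloor$ and $\eta'=\sqrt{d/N}$. Apply Lemma 2 with sample size $N$ to
$$f_v(y)=\log\{1+\eta g(v^{\rm T}y)\}/\eta'.$$
These functions are bounded by a constant $B$. Under $\mathbb P_0$, their covariance tends uniformly to $(1+t)\Lambda$, and $m(v)\to-(1+t)\Lambda(1)/2$. Proposition 2, Lemma 1 and (S.4) give $d^{-1}\log L_N\to0$ in $\mathbb P_0$-probability.

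For every $\varepsilon>0$ and large $n$, it follows that
$$\mathbb P_1\{\log L_N\le\varepsilon d\}\ge e^{-\varepsilon d}\,\mathbb P_0\{|\log L_N|\le\varepsilon d\}\ge\tfrac12e^{-\varepsilon d}.$$
Given $u$, the law of $L_N$ does not depend on $u$, so Lemma 2(a) also applies under $\mathbb P_1$. Comparing the two bounds gives
$$\limsup d^{-1}\mathbb E_1\log L_N\le\varepsilon+B\sqrt{2\varepsilon}.$$
Since $\varepsilon$ is arbitrary, Lemma 2(a) yields $\mathbb P_1\{L_N>e^{\varepsilon d}\}\to0$ for every $\varepsilon>0$. For any event $E$ based on the $N$ observations and auxiliary randomization, we have $\mathbb P_1(E)\le e^{\varepsilon d}\,\mathbb P_0(E)+\mathbb P_1\{L_N>e^{\varepsilon d}\}$. Hence, for every $c>0$,
$$\mathbb P_0(E)\le e^{-cd}\quad\Longrightarrow\quad\mathbb P_1(E)\to0.\tag{S.5}$$

*The hidden direction cannot be estimated.* We use the extra observations for validation, in the spirit of Reeves, Xu and Zadik (2019). Fix $\delta\in(0,1)$ with $\delta\Lambda(1)\le1/8$. Let $\hat u$ be drawn from the posterior distribution of $u$ given $Y_1,\dots,Y_n$, and consider
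$$E=\Big\{\sum_{i=n+1}^Ng(\hat u^{\rm T}Y_i)\ge\tfrac12(N-n)\,\eta\,\Lambda(\delta)\Big\}.$$
Hoeffding's inequality gives $\mathbb P_0(E)\le e^{-cd}$ for some $c>0$.

Under $\mathbb P_1$, given $(u,\hat u)$, the summands are independent with mean $\eta\Lambda(u^{\rm T}\hat u)$. On $\{u^{\rm T}\hat u>\delta\}$, the conditional probability of $E$ therefore tends to one uniformly. By (S.5),
$$\mathbb P_1\{u^{\rm T}\hat u>\delta\}\to0.\tag{S.6}$$

*The remaining directions.* Write $L_n=L'+L''$, where $L'$ is the integral over $\{v:u^{\rm T}v\le\delta\}$. Statement (S.6) says that $\mathbb E_1(L''/L_n)\to0$.

Let $q$ be the inner product of two independent uniform unit vectors. Since $\Lambda(q)\le\Lambda(1)q_+^3$,
$$\mathbb E_1L'=\mathbb E\big[\{1+\eta^2\Lambda(q)\}^n\mathbf 1\{q\le\delta\}\big]\le\mathbb E\big[e^{d\Lambda(1)q_+^3}\mathbf 1\{q\le\delta\}\big].$$
The density of $z=\sqrt d\,q$ converges to $\varphi$, and it is at most $Ce^{-z^2/4}$ for $d\ge6$. The exponent above is at most $z^2/8$ and tends to zero for fixed $z$. Dominated convergence gives $\limsup\mathbb E_1L'\le1$.

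Choose $\varepsilon_n\to0$ so that $E_n=\{L''\le\varepsilon_nL_n\}$ has $\mathbb P_1$-probability tending to one. Since $\mathbb E_1(1/L_n)=1$,
$$0\le\mathbb E_1\big[(L_n+L_n^{-1}-2)\mathbf 1_{E_n}\big]\le\frac{\mathbb E_1L'}{1-\varepsilon_n}+1-2\,\mathbb P_1(E_n)\le o(1).$$
Thus $L_n\to1$ in $\mathbb P_1$-probability. ∎

### Proof of Theorem 2

*Choice of constants, and the size.* The members of $\mathcal G$ are homogeneous linear threshold sets in the $d+J$ features $(\tilde x,\mathbf 1_{R_1},\dots,\mathbf 1_{R_J})$. Once $d\ge J$, the VC dimension of $\mathcal C$ is therefore at most an absolute multiple of $d$.

Apply Proposition 1 at the dyadic values of $t$, down to one for which $\omega(t)$ is a sufficiently small multiple of $\epsilon$. Then apply the bounded differences inequality to these finitely many suprema, and Hoeffding's inequality to the shells. This gives an absolute constant $K$ such that, for all fixed $J$ and $\epsilon$, Steps 1 and 2 reject under $F_0$ with probability exponentially small in $d$.

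Choose $J$ so large that
$$\rho':=\rho-2K\omega(1/J)>\rho_*,$$
and take $\mathcal L$ from Lemma 4.

Under $F_0$, the vector $\tilde X$ is uniform on the sphere of radius $\sqrt d$ and independent of $j(X)$. Represent it as a rescaled standard normal vector. Since scores are Lipschitz,
$${\rm cov}_{F_0}(f_v,f_{v'})-\Lambda_g(v^{\rm T}v')\to0\quad\text{uniformly in }v,v'.\tag{S.7}$$
By Lemma 2(b), Proposition 2 and Lemma 4(a),
$$\mathbb E_{F_0}Q_g\to\mathcal P(\Lambda_g)\le\Lambda_g(1)/2-4\delta.$$
By Lemma 2(a), Step 3 also rejects with exponentially small probability.

*Reduction to regular alternatives.* Call $F$ *$\epsilon$-regular* if
$$|F(R_j)-1/J|\le2\epsilon\eta\ \text{ for all }j,\qquad |F(B)-F_0(B)|\le\eta\{K\omega(F_0(B))+2\epsilon\}\ \text{ for all }B\in\mathcal C.$$
If $F$ is not $\epsilon$-regular, apply Hoeffding's inequality to one violating set. It shows that Step 1 or Step 2 rejects with probability at least $1-2e^{-2\epsilon^2d}$.

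In view of Lemma 2(a), the theorem follows from the next claim.

**Claim.** There is $\epsilon>0$ such that, for all large $n$, every $\epsilon$-regular $F$ with $\Delta_{\mathcal H}(F)\ge\rho\eta$ satisfies $\mathbb E_FQ_g\ge\Lambda_g(1)/2-2\delta$ for some $(g,\delta)\in\mathcal L$.

Suppose that the claim fails. Along a subsequence there are then $\epsilon_n\to0$ and $\epsilon_n$-regular laws $F$, with $\Delta_{\mathcal H}(F)\ge\rho\eta$, that violate the inequality for every pair. Put $\sigma=(F-F_0)/\eta$.

*The limiting profile.* Choose $H=\{x:u^{\rm T}x\ge s\}$, with $\|u\|=1$, such that $|\sigma(H)|\ge\rho-o(1)$. Away from the origin, $H$ is the set where $u^{\rm T}\tilde x\ge s\sqrt d/\|x\|$. This threshold is monotone in $\|x\|$.

Freezing the threshold at one radius in each shell gives a set $H'\in\mathcal G$. The conditional $F_0$-probability of $H$ given $\|x\|$ is monotone, so its oscillations over the shells sum to at most one. Hence $F_0(H\triangle H')\le1/J$. Regularity, applied to $H\setminus H'$ and $H'\setminus H$, gives $|\sigma(H')|\ge\rho'-o(1)$.

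Define
$$A_j^{(n)}(z)=J\,\sigma\{x\in R_j:u^{\rm T}\tilde x\ge z\}.$$
Regularity gives $A_j^{(n)}(-\infty)\to0$. The null distribution function of $u^{\rm T}\tilde X$ tends uniformly to $\Phi$. So both inequalities in (S.2) hold for $A^{(n)}$ up to a uniform $o(1)$. Along a further subsequence, $A^{(n)}$ converges uniformly to some $A\in\mathcal A$. Let $(g,\delta)$ be the pair given by Lemma 4(b) for this $A$.

*The noise under $F$.* Each $f_v$ is a signed mixture of indicators of members of $\mathcal G$, with total weight bounded independently of $n$ and $v$. Intersections of two such sets lie in $\mathcal C$. Regularity therefore gives, uniformly,
$$m(v):=\int f_v\,d\sigma=O(1),\qquad{\rm cov}_F(f_v,f_{v'})={\rm cov}_{F_0}(f_v,f_{v'})+O(\eta).$$
Since $\mathbb E_{F_0}f_v=0$, this $m$ is the one in Lemma 2. By (S.7) and Lemma 2(b),
$$\mathbb E_FQ_g=\Xi(m)+o(1),\qquad\Xi(m):=\frac1d\,\mathbb E\log\int e^{G_{\Lambda_g}(v)+d\,m(v)}dv.\tag{S.8}$$

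*Averaging out the rest of $F$.* The functional $\Xi$ is convex and rotation invariant. Let $\bar m$ be the average of $m$ over the rotations that fix $u$. Jensen's inequality gives $\Xi(m)\ge\Xi(\bar m)$.

To compute $\bar m$, let $W$ be one coordinate of a uniform point of $\mathcal S^{d-2}$. For $|y|\le\sqrt d$, put
$$\bar g_{j,q}(y)=\mathbb E\,g_j\big(qy+\sqrt{(1-q^2)(d-y^2)}\;W\big),$$
and extend this function continuously by constants. With $q=u^{\rm T}v$, the rotation average of $g_j(v^{\rm T}\tilde x)$ is $\bar g_{j,q}(u^{\rm T}\tilde x)$.

The total variation of $\bar g_{j,q}$ is at most twice that of $g_j$. By linearity it suffices to check this for $g_j=\mathbf 1_{[z,\infty)}$. In that case it holds because $(z-qy)/\sqrt{d-y^2}$ has derivative $(zy-qd)/(d-y^2)^{3/2}$ in $y$, which changes sign at most once.

Integration by parts now gives, uniformly in $v$,
$$\bar m(v)=\frac1J\sum_j\int A_j^{(n)}\,d\bar g_{j,q}+o(1)=\frac1J\sum_j\int A_j\,d\bar g_{j,q}+o(1).$$
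Here the constant terms are negligible because $\sigma(R_j)\to0$.

Since $\sqrt d\,W$ is asymptotically standard normal, $\bar g_{j,q}(y)\to U_qg_j(y)$ uniformly for $q\in[-1,1]$ and bounded $y$. Approximate $A_j$ uniformly by smooth functions of compact support, using the variation bound to control the error, and integrate by parts again. We obtain
$$\bar m(v)=\ell_A(U_qg)+o(1)\ge\Lambda_g(u^{\rm T}v)-\delta-o(1)\tag{S.9}$$
uniformly in $v$.

*The planted field.* Write $G=G_{\Lambda_g}$ and
$$M=\int e^{G(v)-d\Lambda_g(1)/2}dv,$$
so that $\mathbb EM=1$. By the Cameron–Martin formula, the law of $G+d\,\Lambda_g(u^{\rm T}\cdot)$ has density $e^{G(u)-d\Lambda_g(1)/2}$ with respect to the law of $G$. The value $\Xi(\Lambda_g(u^{\rm T}\cdot))$ does not depend on $u$. Averaging over $u$ and using Jensen's inequality, we get
$$\Xi\big(\Lambda_g(u^{\rm T}\cdot)\big)=\frac{\Lambda_g(1)}2+\frac1d\,\mathbb E[M\log M]\ge\frac{\Lambda_g(1)}2 .$$
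With (S.8) and (S.9), this yields $\liminf\mathbb E_FQ_g\ge\Lambda_g(1)/2-\delta$. That contradicts the choice of $F$ and proves the claim. ∎

### Proof of Theorem 3

For $p=3,5,7$, the values of $2\pi a_p^2$ are $1/6$, $3/40$ and $5/112$. For odd $p\ge3$, Wallis's inequalities give
$$\sqrt{2/\pi}\;p^{-3/2}\le2\pi a_p^2\le\sqrt{2/\pi}\;p^{-1}(p-\tfrac12)^{-1/2}.$$
We also use $\zeta(5/4)=4.5951\ldots$, which gives $\sum_{p\ge9,\ p\text{ odd}}p^{-5/4}>1.188$.

For the lower bound, take $\lambda_p^2=1/(p-1)+1/p$ for odd $p\ge3$, and $\lambda_p=0$ otherwise. This sequence lies in $\mathcal K$ because $q^p\le q^{p-1}$. Summing the first three terms directly and using $\lambda_p^2\ge2/p$ for the rest, we get
$$\sqrt{2\pi}\,\rho_*\ge0.6739+\sqrt2\,(2/\pi)^{1/4}\times1.188>2.174.$$
Hence $\rho_*>0.867$.

For the upper bound, put $q=e^{-t}$ in the constraint and integrate against $t^{-3/4}dt$ over $(0,\infty)$. This gives
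$$\sum_p\lambda_p^2p^{-1/4}\le\zeta(5/4)-1<3.5952.$$
By convexity of $x^{-5/4}$,
$$2\pi\sum_{p\ge3}a_p^2p^{1/4}\le0.4042+\frac12\sqrt{2/\pi}\int_{7.5}^\infty x^{-5/4}dx<1.3685.$$
Since $\lambda_1=0$, Cauchy–Schwarz gives $\rho_*^2\le3.5952\times1.3685/(2\pi)<0.885^2$. ∎

### Proof of Theorem 4

For a sample from $F_0$, let
$$S^\pm=\sup\{\pm(\widehat F_n-F_0)(H):H\in\mathcal H,\ F_0(H)\le1/2\},\qquad\mu_n=\mathbb ES^-.$$
Taking complements and limits shows that $\sup_H|\widehat F_n-F_0|(H)=\max(S^+,S^-)$. For $s\ge0$ and $\|v\|=1$, the half-space $\{y:v^{\rm T}y\ge s\}$ attains $D_{F_0}(sv)$. Hence $T^{\rm KS}\ge\sqrt n\,S^-$.

By bounded differences, $S^\pm$ fluctuate by $O_P(n^{-1/2})=o_P(\eta)$. By Proposition 1, $\mu_n\le M_0\eta$ for a constant $M_0$.

*The two sides agree to first order.* Take the uniform measure on a $t$-net of these half-spaces. Apply Lemma 2(b) to $\pm\beta\{\mathbf 1_H-F_0(H)\}$, with $\beta>0$. The two Gaussian expressions coincide. With Proposition 1, this gives
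$$|\mathbb ES^+-\mathbb ES^-|/\eta\le C\omega(t)+C\beta^{-1}\log(C/t)+o(1).$$
Letting $\beta\to\infty$ and then $t\to0$, we obtain
$$\sup_H|\widehat F_n-F_0|(H)=\mu_n+o_P(\eta).\tag{S.10}$$

*A lower bound for $\mu_n$.* Apply Lemma 2(b) on the sphere to $\beta(1/2-\mathbf 1\{v^{\rm T}x\ge0\})$. It gives
$$\liminf\mu_n/\eta\ge\beta^{-1}\,\mathcal P\big(\beta^2\arcsin(\cdot)/(2\pi)\big).$$
Put $w(q)=2$ for $q\le2^{-1/2}$, and $w(q)=q(1-q^2)^{-3/2}$ for larger $q$. Then $(1-q^2)^{-1/2}\ge\int_0^qw$, so
$$\int_0^1(1-q^2)^{-1/2}\chi\,dq\ge\int_0^1w\hat\chi\,dq.$$
Also $1/\hat\chi(q)\ge1/(1-q)$. For any $q_1<1$, the arithmetic–geometric mean inequality therefore gives
$$\mathcal P\big(\beta^2\arcsin(\cdot)/(2\pi)\big)\ge\beta\int_0^{q_1}\sqrt{w/(2\pi)}\,dq+\tfrac12\log(1-q_1).$$
Moreover,
$$\int_0^1\sqrt w\,dq=1+\int_0^{\pi/4}\sqrt{\cot\vartheta}\,d\vartheta=\sqrt{2\pi}\,\kappa.$$
Letting $\beta\to\infty$ and then $q_1\to1$ gives $\liminf\mu_n/\eta\ge\kappa$.

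*The critical value.* Fix $t\in(0,1/2)$ and put $k=\lceil tn\rceil$. Choose $\hat H$, with $F_0(\hat H)\le1/2$, to maximize
$$n^{-1}\sum_{i\le n-k}\{F_0(H)-\mathbf 1_H(X_i)\}$$
up to $o(\eta)$. By averaging over subsamples and Jensen's inequality, the expected supremum is at least $(1-k/n)\mu_n$. So the value at $\hat H$ is at least $(1-t)\mu_n-o_P(\eta)$. Proposition 1 then shows that $F_0(\hat H)\ge c_0$ with probability tending to one, for an absolute $c_0>0$.

Given the first $n-k$ observations, the number of remaining observations in $\hat H$ is binomial. Lowering its parameter by $3M_0\eta$ costs relative entropy $O(k\eta^2)=O(td)$. Under the new parameter, the count falls short of its original mean by at least $2M_0k\eta$ with probability tending to one. This shortfall thus has original probability at least $e^{-Ctd}$, with $C$ independent of $t$. Consequently, for large $n$,
$$\mathbb P_{F_0}\{S^->\mu_n+M_0t\eta/2\}\ge\tfrac12e^{-Ctd}.$$
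Choose $t$ with $Ct<c$. The assumption on the size then forces
$$t_n\ge\sqrt n\,(\mu_n+M_0t\eta/2)\quad\text{for large }n.\tag{S.11}$$

*The alternative.* Fix a unit vector $u$ and a slab $B=\{x:0\le u^{\rm T}x\le r\}$ with $F_0(B)=\rho\eta$, so that $r\to0$. Reflect every null observation in $B$ across $u^\perp$, and leave the others unchanged. Let $F$ be the resulting law and $\widehat F_n'$ the resulting empirical distribution. Then $D_F(0)\le1/2-\rho\eta$, so $\Delta_D(F)\ge\rho\eta$.

Only observations in $B$ move. Proposition 1, applied to the sets $B\cap H$, gives
$$\sup_H|(\widehat F_n'-\widehat F_n)(H)-(F-F_0)(H)|=o_P(\eta).$$
If $H$ has unit normal $v$, conditioning on $u^{\rm T}X$ gives
$$|F(H)-F_0(H)|\le\rho\eta\,\min\Big\{1,\ \frac{Cr}{\sqrt{1-(u^{\rm T}v)^2}}\Big\}.$$
This is $o(\eta)$ unless $1-(u^{\rm T}v)^2\le r$.

In the exceptional case, $H$ differs by $F_0$-probability $o(1)$ from a half-space with normal $\pm u$. Proposition 1 and the one-dimensional KS bound then give $|\widehat F_n-F_0|(H)=o_P(\eta)$, uniformly over such $H$.

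Combining the two cases with (S.10), and using $\rho<\kappa$, we obtain
$$\sup_H|\widehat F_n'-F_0|(H)\le\max(\mu_n,\rho\eta)+o_P(\eta)=\mu_n+o_P(\eta).$$
The left side bounds $T^{\rm KS}/\sqrt n$ under $F$. By (S.11), the power tends to zero. ∎
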